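\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\dK}{\mathrm{d}_{\mathrm{K}}}
\newcommand{\ghat}{\widehat g}
\newcommand{\gtil}{\widetilde g}
\newcommand{\ws}{w^\star_T}
\newcommand{\ols}{\widehat\beta_{\mathrm{OLS}}}
\newcommand{\Reg}{\mathrm{Regret}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\textbf{Stability Round by Round:\\ An Elementary Proof of the Central Limit Theorem\\ for Regularized EXP4}}
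\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares estimates computed from contextual bandit data need not be asymptotically normal. \citet{PK} showed that an entropy penalty repairs this for EXP4: the Gram matrix is stable in the sense of Lai and Wei, and every standardized linear contrast approaches a normal law at an explicit rate. Their proof controls the time average of the expert weights, and then calls on a general martingale Berry--Esseen theorem and the matrix Freedman inequality.

We give a short, self-contained proof that uses neither. The usual exponential-weights calculation controls the weights of the individual rounds, in mean square over the horizon. Hence most increments of the score have nearly the same conditional variance, and they can be replaced by Gaussians one at a time, as if they were independent.

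The proof covers the whole range of tuning parameters and removes two of the three terms in the original bound. A small refinement raises the exponent of the remaining term from $1/3$ to $1/2$. The accompanying ridge and regret guarantees follow in a few lines.
\end{abstract}

\section{Introduction}

A bandit algorithm chooses its next measurement in the light of earlier ones. The design therefore depends on the noise, and the normal approximation behind ordinary confidence intervals can fail. Intervals that hold for every sampling rule exist \citep{APS}, but in dimension $d$ and after $T$ rounds they are wider than the classical ones by a factor of about $\sqrt{d\log T}$. An alternative is to design the sampling rule so that the classical intervals remain correct.

We consider this question for linear contextual bandits. In round $t$ the learner sees a context $x_t$, plays an action $a_t$, and suffers the loss
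\begin{equation}\label{eq:model}
\ell_t=\langle\beta^\star,z_t\rangle+\varepsilon_t,\qquad z_t:=c(x_t,a_t)\in\R^d .
\end{equation}
The feature map $c$ is known, and the target of inference is a contrast $u^\top\beta^\star$.

\subsection{Wald's Interval and Stability}

Let $S_T:=\sum_{t=1}^T z_tz_t^\top$ and $\ols:=S_T^{-1}\sum_{t=1}^T z_t\ell_t$, and let $\sigma^2$ be the noise variance. Wald's interval rests on the approximate normality of
\begin{equation}\label{eq:W}
W_T(u):=\frac{u^\top(\ols-\beta^\star)}{\sigma\sqrt{u^\top S_T^{-1}u}} .
\end{equation}
When $S_T$ is singular, $W_T(u)$ may be given any value. The following condition is due to \citet{LW}.

\begin{definition}
A bandit algorithm is \emph{stable} if $(\Sigma_T^\star)^{-1}S_T\to\Id$ in probability for some deterministic positive definite matrices $\Sigma^\star_T$.
\end{definition}

The main result of \citet[Theorem~1]{PK} is that a regularized form of EXP4 is stable and that $W_T(u)$ obeys a Berry--Esseen bound, uniformly in $u$.

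\subsection{Contributions}

We give a simpler proof of that result, stated here as Theorem~\ref{thm:clt}. The simplification comes from the choice of what to estimate. Let $w_t$ be the expert weights in round $t$, and let $\ws$ minimize the penalized loss. The original proof bounds the left side of
\begin{equation}\label{eq:delta}
\E\Big\|\frac1T\sum_{t=1}^T w_t-\ws\Big\|_1^2\;\le\;\frac1T\sum_{t=1}^T\E\|w_t-\ws\|_1^2\;=:\;\delta_T^2 .
\end{equation}
The left side controls only the \emph{total} conditional variance of the score $\sum_t z_t\varepsilon_t$. One then needs a limit theorem that allows this variance to be spread over time in an arbitrary, random way. The right side is no harder to bound, and it controls the conditional variances \emph{term by term}. Lindeberg's argument for independent summands then applies directly.

The table lists what this observation, and three smaller simplifications, remove.

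\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.31\textwidth}}
\hline
Step & Original proof & Present proof\\
\hline
Normality & General martingale Berry--Esseen theorem; Lai--Wei limit theorem & Taylor's formula\\
Weights & Bregman identities, Fenchel duality, Pinsker's inequality & First-order optimality and scalar inequalities\\
Invertibility & Matrix Freedman inequality & Markov's inequality\\
Standardization & A second reference matrix $\E S_T$ and a chain of perturbation estimates & Smoothness of one map on a compact convex set\\
\hline
\end{tabular}
\end{center}

Sections~\ref{sec:setup} and~\ref{sec:algo} describe the model and the algorithm, and Section~\ref{sec:main} states the results. The whole proof of Theorem~\ref{thm:clt}, including its two lemmas, is in Section~\ref{sec:proof}. The material after it concerns extensions and side cases.

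\subsection{Related Work}

The algorithm and the theorem belong to \citet{PK}. We keep their order of attack (weights, Gram matrix, linearized statistic), their martingale decomposition of $S_T$, and their device of shifting the penalty so that its gradient is nonnegative. The normal approximation they import is Theorem~1.2 in \citet{Mourrat}, which is credited there to Joos and extends work of Haeusler. Section~2 of that paper shows the stopping and padding construction used to prove bounds of this kind. The closest later work is \citet{Halder}, on multi-armed bandits with a log-barrier penalty. It also combines time-averaged weights with a theorem from \citet{Mourrat}. We know of no other proof of Theorem~\ref{thm:clt}.

Our tools are classical, and our contribution is to show that they suffice. Lemma~\ref{lem:ew} is the standard second-moment bound for exponential weights \citep{Auer,LS}. It plays the role of the master inequality of \citet{PK}, and we prove it directly. That an entropy penalty controls unaveraged iterates is familiar from learning in games \citep{Cen}, including under bandit feedback \citep{Cai,Fiegel}. Convergence of the sampling policy itself appears as a condition for asymptotic normality in \citet{GuoXu}. Lemma~\ref{lem:swap} is the replacement argument of \citet{Lindeberg}, whose use for dependent summands goes back to L\'evy. Its refinement in Appendix~\ref{app:sharp} uses smoothing by the remaining Gaussian summands, as in \citet{Bolthausen}.

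\subsection{Notation}

We write $\F_t$ for the $\sigma$-field generated by $(x_s,a_s,\ell_s)_{s\le t}$, and $\E_t:=\E[\,\cdot\mid\F_t]$. Logarithms and quotients of vectors act coordinatewise. The Frobenius norm is $\|\cdot\|_F$ and the Loewner order is $\preceq$. The variable $Z$ is standard normal with distribution function $\Phi$, and $\dK(X,Z):=\sup_s|\Prob(X\le s)-\Phi(s)|$. Constants written $C$, or hidden in $\lesssim$, depend only on $d$, $|\Act|$, $\sigma$ and $\lambda^\star$.

\section{Problem Setup}\label{sec:setup}

The action set $\Act$ is finite. The learner has $K\ge2$ experts $\pi_1,\dots,\pi_K$, each assigning to a context $x$ a distribution $\pi_k(\cdot\mid x)$ on $\Act$. (With one expert nothing is adaptive; Appendix~\ref{app:side} covers that case.) Each context $x_t$ is drawn from a fixed law $\mathcal P_{\mathcal X}$, independently of $\F_{t-1}$. The action is then drawn from
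\[
Q_t(a\mid x_t):=\sum_{k=1}^K w_{t,k}\,\pi_k(a\mid x_t),\qquad
w_t\in\Delta_\epsilon:=\Big\{w\in\R^K:\ \sum_k w_k=1,\ \min_k w_k\ge\epsilon\Big\},
\]
where $w_t$ is $\F_{t-1}$-measurable. With $x\sim\mathcal P_{\mathcal X}$, the mean loss and the second-moment matrix of expert $k$ are
\[
g_k:=\E_x\sum_{a}\pi_k(a\mid x)\langle\beta^\star,c(x,a)\rangle,\qquad
\Sigma_k:=\E_x\sum_a\pi_k(a\mid x)\,c(x,a)c(x,a)^\top .
\]

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $|\varepsilon_t|\le1$, and given $(\F_{t-1},x_t,a_t)$ the noise $\varepsilon_t$ has mean $0$ and variance $\sigma^2>0$.
\item $\|\beta^\star\|_2\le1$, and $\|c(x,a)\|_2\le1$ for all $x,a$.
\item $\ell_t\ge0$ for all $t$.
\item $\Sigma_k\succeq\lambda^\star\Id$ for all $k$, where $\lambda^\star>0$.
\end{enumerate}
\end{assumption}

These are the first four assumptions of \citet{PK}. Their fifth, that some expert has action probabilities bounded away from zero, is not needed.

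\subsection{Linearity of the design in $w$}

For $w\in\R^K$ put $\Sigma(w):=\sum_k w_k\Sigma_k$. The sampling rule, (A2) and (A4) give
\begin{equation}\label{eq:design}
\E_{t-1}[z_tz_t^\top]=\Sigma(w_t),\qquad \|\Sigma(w)\|_F\le\|w\|_1,\qquad
\lambda^\star\Id\preceq\Sigma(w)\preceq\Id\ \text{ if } w\in\Delta_\epsilon .
\end{equation}

\subsection{Moments of the loss estimate}

Let $\ghat_{t,k}:=\ell_t\,\pi_k(a_t\mid x_t)/Q_t(a_t\mid x_t)$ and $m:=\min\{K,|\Act|\}$. Then
\begin{equation}\label{eq:moments}
\E_{t-1}\ghat_t=g,\qquad
\E_{t-1}\sum_k w_{t,k}\,\ghat_{t,k}^{\,2}\le 2\,\E_x\sum_a\max_k\pi_k(a\mid x)\le 2m .
\end{equation}
Both claims follow by summing over the actions with $Q_t>0$; on the other actions every $\pi_k$ vanishes. For the second claim, use $\E[\ell_t^2\mid\F_{t-1},x_t,a_t]\le1+\sigma^2\le2$ and $\sum_k w_{t,k}\pi_k^2\le Q_t\max_k\pi_k$.

\section{The Regularized EXP4 Algorithm}\label{sec:algo}

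Let $R(w):=\sum_k w_k(\log(w_k/\epsilon)-1)$, so that $\nabla R(w)=\log(w/\epsilon)$. Algorithm~\ref{alg} is stochastic mirror descent on the penalized loss $\langle g,w\rangle+\lambda R(w)$. Its target and the corresponding Gram matrix are the deterministic quantities
\begin{equation}\label{eq:target}
\ws:=\operatorname*{arg\,min}_{w\in\Delta_\epsilon}\big\{\langle g,w\rangle+\lambda R(w)\big\},
\qquad \Sigma_T^\star:=T\,\Sigma(\ws).
\end{equation}

\begin{algorithm}[H]
\caption{Regularized EXP4 \citep{PK}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step size $\eta>0$, penalty $\lambda>0$, floor $\epsilon\in(0,1/K]$. Set $w_1=(1/K,\dots,1/K)$.
\FOR{$t=1,\dots,T$}
\STATE See $x_t$, draw $a_t\sim Q_t(\cdot\mid x_t)$, and receive $\ell_t$.
\STATE Set $\gtil_t=\ghat_t+\lambda\log(w_t/\epsilon)$ and $w^+_{t+1,k}=w_{t,k}\exp(-\eta\,\gtil_{t,k})$.
\STATE Let $w_{t+1}$ minimize $\sum_k\{w_k\log(w_k/w^+_{t+1,k})-w_k+w^+_{t+1,k}\}$ over $w\in\Delta_\epsilon$.
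\ENDFOR
\end{algorithmic}
\end{algorithm}

This is the update that \citet{PK} analyze; see the start of their Appendix~A. Their displayed pseudocode omits the factor $\eta$ in front of the penalty. Appendix~\ref{app:side} explains why that omission must be read as a misprint.

\section{Main results}\label{sec:main}

\subsection{Stability and a central limit theorem}

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{ass} hold, let $\gamma_T>0$, and run Algorithm~\ref{alg} with $\eta=\sqrt{\log K/(|\Act|T)}$, $\epsilon=1/(KT)$ and $\lambda=\gamma_T/\sqrt T$. Put
\[
\Psi=\Psi(\gamma_T):=\sqrt{\frac{10\sqrt{|\Act|\log K}}{\gamma_T}+\frac{8\gamma_T\log(K)\log^2(KT)}{|\Act|^2\,T}} .
\]
Then
\[
\textup{(a)}\quad\E\big\|(\Sigma_T^\star)^{-1}S_T-\Id\big\|_F^2\le C\,\Psi^2,
\qquad\qquad
\textup{(b)}\quad\sup_{u\ne0}\dK\big(W_T(u),Z\big)\le C\,\Psi^{1/3}.
\]
In particular, if $\gamma_T\to\infty$ and $\gamma_T\log^2(T)/T\to0$, then $\Psi\to0$ and the algorithm is stable.
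\end{theorem}

This contains Theorem~1 of \citet{PK}, with the same $\Sigma_T^\star$ and the same $\Psi$. Their bound in (b) has two further terms, one equal to $T^{-1/3}$ and one exponentially small.

With a little more care the argument gives a better exponent, and it extends to ridge regression. Let $W_{T,\kappa}(u)$ be the statistic \eqref{eq:W} with $S_T+\kappa\Id$ in place of $S_T$, both in the estimator and in the denominator.

\begin{corollary}\label{cor:sharp}
In the setting of Theorem~\ref{thm:clt}, for every $0\le\kappa\le\sqrt T$,
\[
\sup_{u\ne0}\dK\big(W_{T,\kappa}(u),Z\big)\le C\big(\Psi^{1/2}+\kappa/\sqrt T\big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:sharp}. For least squares, with $K$ fixed and $\gamma_T\le\sqrt T/\log(KT)$, the rate improves from $\gamma_T^{-1/6}$ to $\gamma_T^{-1/4}$. The corollary implies the ridge bound of \citet[Corollary~1]{PK}. Taking $u=c(x,1)-c(x,0)$ gives their Corollary~2, on conditional average treatment effects.

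\subsection{Regret guarantees}

Let $\Reg(T):=\sum_{t=1}^T\E\langle g,w_t\rangle-T\min_k g_k$.

\begin{theorem}\label{thm:regret}
Let Assumption~\ref{ass} hold, let $T\ge2$, and let $n\in\{K,|\Act|\}$. With $\eta=\sqrt{\log K/(nT)}$, and with $\epsilon,\lambda$ as in Theorem~\ref{thm:clt},
\[
\Reg(T)\le5\sqrt{nT\log K}+\gamma_T\sqrt T\,\log(KT).
\]
\end{theorem}

The choice $n=K$ implies Theorem~2 of \citet{PK}. The choice $n=|\Act|$ is the step size of Theorem~\ref{thm:clt}.

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:proof}

Write $A:=S_T/T$ and $\Sigma:=\Sigma(\ws)$. The product of the two summands of $\Psi^2$ is at least a constant multiple of $1/T$, so
\begin{equation}\label{eq:floor}
T^{-1/4}\lesssim\Psi .
\end{equation}

\subsubsection*{Part (a): stability}

We use the following bound, proved below.

\begin{lemma}\label{lem:ew}
For any inputs of Algorithm~\ref{alg} and any fixed $y\in\Delta_\epsilon$,
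\[
\frac1T\sum_{t=1}^T\E\langle w_t-y,\ g+\lambda\log w_t\rangle\le\frac{\log K}{\eta T}+\eta\big(2m+\lambda^2\log^2(1/\epsilon)\big).
\]
\end{lemma}

First-order optimality in \eqref{eq:target} says that $\langle w-\ws,\,g+\lambda\log\ws\rangle\ge0$ for all $w\in\Delta_\epsilon$. Therefore
\begin{equation}\label{eq:monotone}
\begin{aligned}
\langle w-\ws,\ g+\lambda\log w\rangle
&\ge\lambda\langle w-\ws,\ \log w-\log\ws\rangle\\
&\ge\lambda\sum_k\frac{(w_k-w^\star_{T,k})^2}{w_k+w^\star_{T,k}}
\ \ge\ \frac\lambda2\|w-\ws\|_1^2,
\end{aligned}
\end{equation}
where the last two steps are the mean value theorem and Cauchy--Schwarz. Apply this to each $w_t$, and take $y=\ws$ in Lemma~\ref{lem:ew}. The quantity $\delta_T$ of \eqref{eq:delta} then satisfies
\begin{equation}\label{eq:weights}
\delta_T^2\le\frac{6\sqrt{|\Act|\log K}}{\gamma_T}+2\sqrt{\frac{\log K}{|\Act|}}\,\frac{\gamma_T\log^2(KT)}{T}\lesssim\Psi^2 .
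\end{equation}
Next, write
\[
A-\Sigma=\frac1T\sum_{t=1}^T\big(z_tz_t^\top-\Sigma(w_t)\big)+\frac1T\sum_{t=1}^T\Sigma(w_t-\ws).
\]
By \eqref{eq:design}, the terms of the first sum are martingale differences, hence orthogonal, and each has mean squared Frobenius norm at most $\E\|z_t\|_2^4\le1$. The $t$-th term of the second sum has norm at most $\|w_t-\ws\|_1$. With \eqref{eq:floor} and \eqref{eq:weights}, this gives
\begin{equation}\label{eq:gram}
\E\|A-\Sigma\|_F^2\le 2/T+2\delta_T^2\lesssim\Psi^2 .
\end{equation}
Since $(\Sigma^\star_T)^{-1}S_T-\Id=\Sigma^{-1}(A-\Sigma)$ and $\Sigma\succeq\lambda^\star\Id$, part (a) follows.

\subsubsection*{Part (b): the quantitative CLT}

We may assume that $\Psi\le1$ and $\|u\|_2=1$. For positive definite $B$, define
\[
F_u(B):=\frac{B^{-1}u}{\sqrt{u^\top B^{-1}u}},
\qquad\text{and let}\qquad
\xi:=\frac1{\sigma\sqrt T}\sum_{t=1}^T z_t\varepsilon_t .
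\]
Then $W:=W_T(u)$ equals $F_u(A)^\top\xi$ when $A$ is invertible, and $\E\|\xi\|_2^2\le1$ by orthogonality. We compare $W$ with $M:=F_u(\Sigma)^\top\xi$, and then $M$ with $Z$.

\medskip\noindent\emph{From $W$ to $M$.}
The set $\mathcal K$ of symmetric matrices with $\frac12\lambda^\star\Id\preceq B\preceq2\Id$ is compact and convex, and $F_u(B)$ is smooth in $(u,B)$. Hence $F_u$ is Lipschitz on $\mathcal K$, uniformly over unit vectors $u$. On the event $\mathcal E:=\{\|A-\Sigma\|_F\le\lambda^\star/2\}$ both $A$ and $\Sigma$ lie in $\mathcal K$, so
\begin{equation}\label{eq:lip}
|W-M|\lesssim\|A-\Sigma\|_F\,\|\xi\|_2\qquad\text{on }\mathcal E .
\end{equation}
By \eqref{eq:gram} and Markov's inequality, $\Prob(\mathcal E^c)\lesssim\Psi^2$. By Cauchy--Schwarz, the right side of \eqref{eq:lip} has mean $\lesssim\Psi$. Thus $\Prob(|W-M|>h)\lesssim\Psi^2+\Psi/h$ for every $h>0$.

When $|W-M|\le h$, the inequality $M\le s-h$ implies $W\le s$, which implies $M\le s+h$. As $\Phi$ is $1$-Lipschitz,
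\begin{equation}\label{eq:slutsky}
\dK(W,Z)\le\dK(M,Z)+h+\Prob(|W-M|>h).
\end{equation}
The choice $h=\Psi^{1/2}$ yields $\dK(W,Z)\le\dK(M,Z)+C\Psi^{1/2}$.

\medskip\noindent\emph{From $M$ to $Z$.}
The vector $v:=F_u(\Sigma)$ is deterministic and satisfies $v^\top\Sigma v=1$, so $\|v\|_2^2\le1/\lambda^\star$. We have $M=T^{-1/2}\sum_tX_t$, where the $X_t:=v^\top z_t\varepsilon_t/\sigma$ are martingale differences bounded by $1/(\sigma\sqrt{\lambda^\star})$. By (A1) and \eqref{eq:design}, in every round
\begin{equation}\label{eq:var}
\big|\E_{t-1}X_t^2-1\big|=\big|v^\top\Sigma(w_t-\ws)\,v\big|\le\|w_t-\ws\|_1/\lambda^\star .
\end{equation}

\begin{lemma}\label{lem:swap}
Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le b$. Put $M:=T^{-1/2}\sum_tX_t$ and $\theta^2:=\frac1T\sum_t\E\big[(\E_{t-1}X_t^2-1)^2\big]$. Then
$\dK(M,Z)\le C_b\big(\theta^{1/3}+T^{-1/8}\big)$, where $C_b$ depends only on $b$.
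\end{lemma}

By \eqref{eq:var} and \eqref{eq:weights}, $\theta\le\delta_T/\lambda^\star\lesssim\Psi$. By \eqref{eq:floor}, $T^{-1/8}\lesssim\Psi^{1/2}$. Hence
\[
\dK(W,Z)\lesssim\Psi^{1/3}+\Psi^{1/2}\le2\Psi^{1/3},
\]
with a constant that does not depend on $u$. It remains to prove the two lemmas.

\subsubsection*{Proof of Lemma~\ref{lem:ew}}

Note that $\gtil_t\ge0$, by (A3) and because $w_t\in\Delta_\epsilon$. We have
\begin{align*}
\Big\langle y,\log\frac{w_{t+1}}{w^+_{t+1}}\Big\rangle
&\overset{(i)}\ge\Big\langle w_{t+1},\log\frac{w_{t+1}}{w^+_{t+1}}\Big\rangle
\overset{(ii)}\ge1-\sum_kw^+_{t+1,k}\\
&=\sum_kw_{t,k}\big(1-e^{-\eta\gtil_{t,k}}\big)
\overset{(iii)}\ge\eta\langle w_t,\gtil_t\rangle-\frac{\eta^2}2\sum_kw_{t,k}\,\gtil_{t,k}^{\,2}.
\end{align*}
Step $(i)$ is first-order optimality of $w_{t+1}$, step $(ii)$ is $p\log(p/q)\ge p-q$, and step $(iii)$ is $1-e^{-x}\ge x-x^2/2$ for $x\ge0$. The left side equals $\langle y,\log w_{t+1}-\log w_t\rangle+\eta\langle y,\gtil_t\rangle$. Summed over $t$, the logarithms telescope to $\langle y,\log w_{T+1}\rangle+\log K\le\log K$. Therefore
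\[
\sum_{t=1}^T\langle w_t-y,\gtil_t\rangle\le\frac{\log K}\eta+\frac\eta2\sum_{t=1}^T\sum_kw_{t,k}\,\gtil_{t,k}^{\,2}.
\]
Take expectations and use \eqref{eq:moments}. On the left, $\E_{t-1}\langle w_t-y,\gtil_t\rangle=\langle w_t-y,g+\lambda\log w_t\rangle$, because the entries of $w_t-y$ sum to zero. On the right, $\frac12\gtil_{t,k}^{\,2}\le\ghat_{t,k}^{\,2}+\lambda^2\log^2(1/\epsilon)$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:swap}}

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $s\in\R$ and $h>0$ let $f(x):=\chi((x-s)/h)$. This function lies between the indicators of $(-\infty,s]$ and $(-\infty,s+h]$, so
\begin{equation}\label{eq:smooth}
\dK(M,Z)\le h+\sup_s|\E f(M)-\E f(Z)| .
\end{equation}
Let $Z_1,\dots,Z_T$ be independent standard normals, independent of $\F_T$, and put
$U_t:=T^{-1/2}\big(\sum_{j<t}X_j+\sum_{j>t}Z_j\big)$. Exchanging one summand at a time gives
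\begin{equation}\label{eq:swap}
\E f(M)-\E f(Z)=\sum_{t=1}^T\E\Big[f\Big(U_t+\frac{X_t}{\sqrt T}\Big)-f\Big(U_t+\frac{Z_t}{\sqrt T}\Big)\Big].
\end{equation}
In the $t$-th term, condition on $\F_{t-1}$ and $(Z_j)_{j>t}$. This fixes $U_t$, while $X_t$ and $Z_t$ have mean zero and variances $\E_{t-1}X_t^2$ and $1$. By Taylor's formula at $U_t$, the term has absolute value at most
\begin{equation}\label{eq:taylor}
\frac{\|f''\|_\infty}{2T}\,\E\big|\E_{t-1}X_t^2-1\big|+\frac{\|f'''\|_\infty}{6\,T^{3/2}}\big(b^3+\E|Z|^3\big).
\end{equation}
Since $\|f^{(j)}\|_\infty=h^{-j}\|\chi^{(j)}\|_\infty$, summing over $t$ and using Cauchy--Schwarz gives
\[
\dK(M,Z)\le h+C_b\Big(\frac\theta{h^2}+\frac1{h^3\sqrt T}\Big).
\]
Take $h=\theta^{1/3}+T^{-1/8}$. This proves the lemma, and with it Theorem~\ref{thm:clt}. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

By (A2), (A3) and \eqref{eq:moments}, $g\in[0,1]^K$. Thus $\Reg(T)\le T$, which settles the case $\lambda\log(KT)\ge1$.

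Otherwise, let $k^\star$ be a best expert, and apply Lemma~\ref{lem:ew} with $y=(1-1/T)e_{k^\star}+(\epsilon,\dots,\epsilon)\in\Delta_\epsilon$. We have $\langle g,y\rangle\le g_{k^\star}+1/T$ and $\langle w_t-y,\log w_t\rangle\ge\langle w_t,\log w_t\rangle\ge-\log K$. Since $m\le n$,
\[
\Reg(T)\le1+\lambda T\log K+\frac{\log K}\eta+\eta T(2n+1)\le1+\gamma_T\sqrt T\log K+4\sqrt{nT\log K}.
\]
Finally, $1\le\sqrt{nT\log K}$ because $T,K\ge2$. \qed

\section{Conclusion}

Regularized EXP4 stays close to one fixed mixture of experts in most rounds. This is stronger than convergence of its average weights, and it follows from the same regret inequality. Once it is recorded, stability is a second-moment computation and normality is a Taylor expansion. We have not determined the optimal dependence on $\gamma_T$ in Corollary~\ref{cor:sharp}. Our argument also uses (A4), as the original does, so it does not cover experts with singular second-moment matrices.

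\appendix

\section{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}

We keep the notation of Section~\ref{sec:proof}, and again assume $\Psi\le1$ and $\|u\|_2=1$.

\subsection*{A sharper form of Lemma~\ref{lem:swap}}

In the $t$-th term of \eqref{eq:swap}, integrate out $(Z_j)_{j>t}$ before expanding. Then \eqref{eq:taylor} holds with $f$ replaced by $f_t(x):=\E f\big(x+\sqrt{1-t/T}\,Z\big)$. Derivatives of this convolution can be placed on $f$ or, if $t<T$, on the Gaussian density. As $0\le f\le1$, for $j=2,3$ we obtain
\[
\|f_t^{(j)}\|_\infty\lesssim\min\big\{h^{-j},(1-t/T)^{-j/2}\big\}\lesssim r_t^{-j/2},\qquad r_t:=h^2+1-t/T .
\]
If $Th^2\ge1$ and $p\in\{3/2,2\}$, then
\[
\frac1T\sum_{t=1}^Tr_t^{-p}\le\frac{h^{-2p}}T+\int_0^\infty(h^2+x)^{-p}\,dx\le3h^{2-2p}.
\]
Summing \eqref{eq:taylor} and applying Cauchy--Schwarz to its first term, we find
\[
|\E f(M)-\E f(Z)|\lesssim\theta\Big(\frac1T\sum_tr_t^{-2}\Big)^{1/2}+\frac1{T^{3/2}}\sum_tr_t^{-3/2}\lesssim\frac{\theta+T^{-1/2}}h .
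\]
The choice $h=(\theta+T^{-1/2})^{1/2}$ satisfies $Th^2\ge1$. By \eqref{eq:smooth}, $\dK(M,Z)\lesssim\theta^{1/2}+T^{-1/4}\lesssim\Psi^{1/2}$.

\subsection*{The ridge statistic}

The error of the ridge estimator is $(S_T+\kappa\Id)^{-1}\big(\sum_tz_t\varepsilon_t-\kappa\beta^\star\big)$. On $\mathcal E$, the matrix $A+(\kappa/T)\Id$ lies in $\mathcal K$, and
\[
W_{T,\kappa}(u)=F_u\Big(A+\frac\kappa T\Id\Big)^{\!\top}\Big(\xi-\frac{\kappa\beta^\star}{\sigma\sqrt T}\Big).
\]
Since $F_u$ is bounded and Lipschitz on $\mathcal K$, and $\kappa/T\le T^{-1/2}$,
\[
|W_{T,\kappa}(u)-M|\le C\big(\|A-\Sigma\|_F+T^{-1/2}\big)\|\xi\|_2+C\kappa/\sqrt T\qquad\text{on }\mathcal E .
\]
The first term on the right has mean $\lesssim\Psi$. With $h=\Psi^{1/2}+C\kappa/\sqrt T$, Markov's inequality gives $\Prob(|W_{T,\kappa}(u)-M|>h)\lesssim\Psi^2+\Psi^{1/2}$. Now apply \eqref{eq:slutsky} with $W_{T,\kappa}(u)$ in place of $W$. \qed

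\section{Auxiliary Remarks}\label{app:side}

\subsection*{A single expert}

If $K=1$, then $w_t=\ws=1$ and $\Psi=0$, so the bound of \citet{PK} is of order $T^{-1/3}$. For completeness we check this non-adaptive case, which is the only place where we quote a limit theorem.

Stability follows from the first inequality in \eqref{eq:gram}, with $\delta_T=0$. By \eqref{eq:var}, $\E_{t-1}X_t^2=1$. For martingale differences bounded by $b$ with unit conditional variances, \citet{Bolthausen} proved that $\dK(M,Z)\le C_b\log(T)/\sqrt T$ for $T\ge2$; see also \citet[Theorem~1.3]{Mourrat}. The Azuma--Hoeffding inequality, applied to each entry, gives $\|A-\Sigma\|_F\lesssim\sqrt{\log(T)/T}$ and $\|\xi\|_2\lesssim\sqrt{\log T}$ outside an event of probability $\lesssim1/T$. For large $T$, \eqref{eq:lip} and \eqref{eq:slutsky} then give $\dK(W,Z)\lesssim\log(T)/\sqrt T\lesssim T^{-1/3}$. Bounded $T$ is absorbed in the constant.

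\subsection*{The printed update}

The pseudocode of \citet{PK} has the exponent $-\eta\ghat_{t,k}-\lambda\big([\nabla R(w_t)]_k+\log(1/\epsilon)\big)$. Multiplying $w_{t+1}^+$ by a scalar does not change $w_{t+1}$. Read literally, the pseudocode is therefore Algorithm~\ref{alg} with penalty $\lambda':=\lambda/\eta$.

Take their recommended value $\gamma_T=\sqrt{\log T}$. Then $\lambda'\to\infty$, so the minimizer $w'$ of $\langle g,w\rangle+\lambda'R(w)$ tends to the uniform vector. Lemma~\ref{lem:ew} and \eqref{eq:monotone}, applied with $\lambda'$, give
\[
\frac1T\sum_{t=1}^T\E\|w_t-w'\|_1^2\le\frac{6\log K}{\gamma_T\sqrt T}+\frac{2\gamma_T\log^2(KT)}{\sqrt T}\longrightarrow0 .
\]
As in \eqref{eq:gram}, $S_T/T\to K^{-1}\sum_k\Sigma_k$ in probability. However, if there is a unique best expert $k^\star$, then $\Sigma_T^\star/T\to\Sigma_{k^\star}$, because $\lambda,\epsilon\to0$. The literal update would thus have linear regret and, in general, a different limit from the one in their theorem. The theorem concerns the update used in their proofs, which is Algorithm~\ref{alg}.

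\end{document}
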